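# Exponential lower bounds for P-matrix formulations of piecewise-affine bijections in abs-normal form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Khan reduce root-finding in abs-normal form to a mixed linear complementarity problem (MLCP) and, under a nonsingularity assumption, to a linear complementarity problem (LCP). The root is unique if this LCP has a P-matrix. Since a function has many abs-normal forms, one may hope to meet this hypothesis by rewriting it. We show that the cost can be exponential. For every $n\ge2$ and even $s\ge16$, we construct a bijection of $\mathbb R^n$ with $s$ switching variables such that each of its abs-normal forms with a P-matrix, or even a $P_0$-matrix, has switching depth at least $2^{s/2-7}$. For $n\ge3$, a second bijection of the same size needs depth greater than $2^{s/2-13}$ merely to make the MLCP strongly regular at the root. Both bounds are sharp for these examples up to constant factors. In the plane, exponential growth is the worst case: every bijection with $s$ switching variables has a P-matrix form with $2^{O(s)}$ of them.

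## 1 Introduction

Piecewise-affine equations arise as local models of nonsmooth equations, and algorithmic differentiation delivers these models in *abs-normal form* [2]. This form records the arguments of the absolute values in a program, called its *switching variables*. Griewank et al. [3] connected the form to linear complementarity. Zhang and Khan [1] then showed that root-finding is always an MLCP, and is an LCP when a certain matrix $\tilde J$ is nonsingular. They deduce that the root is unique when the LCP's matrix $\check S$ is a P-matrix, and they point out that this test ignores the form's constant vectors.

The matrix $\check S$ depends on the program as well as on the function. Even the identity has forms that fail the test [3, Section 4]. To measure the test's reach, we therefore ask: if a bijection has a small abs-normal form, how small can a form be that passes the test? We call a form that passes a *P-form*, and prove the following for each power of two $k$.

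1. For $n\ge2$, there is a bijection of $\mathbb R^n$ with $2\log_2k+16$ switching variables whose P-forms all have switching depth at least $2k$. The bound persists for $P_0$-matrices, and under uniform approximation with error $1/2$ (Theorem 3.3).
2. For $n\ge3$, there is a bijection of the same size for which even a local requirement is expensive. Every form of it that stays injective near the root, under all sufficiently small changes of its constants, has depth greater than $k/32$ (Theorem 4.2). This covers every form whose MLCP is strongly regular at the root in Robinson's sense [6].
3. Both examples have P-forms of size $O(k)$. Every planar bijection with $s$ switching variables has a P-form of size $2^{O(s)}$ (Section 5).

The lower bounds allow arbitrary real coefficients and arbitrary width, and they need no complexity assumption. They limit these formulations and do not imply that the equations are hard to solve: our examples have simple explicit inverses.

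Earlier work on stable bijectivity [3, 7] gives criteria for a *given* form. We know of no earlier superpolynomial bound that applies to all P-forms of a function. The closest argument is due to Alamdari et al. [8], who show that straightening a spiral drawing with $N$ vertices takes $\Omega(N)$ linear morphs. We borrow their principle that one linear step undoes only a bounded amount of winding, and our upper bound uses their morphing theorem. Spirals also obstruct factorization into maps of small distortion [9], and Koehler et al. [12] bound the depth of invertible networks that have a limited number of parameters per layer. Our examples compress their winding by repeated folding, as in [11]. Tracking four points on a sphere, as we do in Section 4, is an idea from Gambaudo and Ghys [10].

Section 2 collects the required linear algebra. Sections 3 and 4 prove the global and local lower bounds, and Section 5 proves the upper bounds.

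## 2 Preliminaries

### 2.1 Notation

Absolute values and inequalities of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. A piecewise-affine (PA) function is continuous and has finitely many affine pieces. A PA bijection has a PA inverse, and the determinants of its pieces have a common nonzero sign [14, Section 2.3].

A *P-matrix* has positive principal minors, and a *$P_0$-matrix* has nonnegative ones. The second class includes all positive semidefinite matrices and all sufficient matrices. If $M$ is a P-matrix, then $0\le w\perp q+Mw\ge0$ has a unique solution, which is a PA function of $q$ [4].

### 2.2 Abs-normal forms

An abs-normal form of *size* $s$ for a function $f$ is a representation

$$z=c+Zx+L|z|,\qquad f(x)=b+Jx+Y|z|,\tag{2.1}$$

where $z\in\mathbb R^s$ and $L$ is strictly lower triangular. A *chain* is a sequence $i_1<\dots<i_\ell$ with $L_{i_{a+1},i_a}\neq0$ for each $a<\ell$. The *layer* of $i$ is the largest number of indices in a chain ending at $i$. The *switching depth* $\nu\le s$ is the number of layers.

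Following [1], set

$$\tilde c=(I-L)^{-1}c,\qquad \tilde Z=(I-L)^{-1}Z,\qquad \tilde L=(I-L)^{-1}(I+L),$$
$$\tilde b=b+Y\tilde c,\qquad \tilde J=J+Y\tilde Z,\qquad \tilde Y=Y(I+\tilde L).$$

With $z=u-w$ and $|z|=u+w$, system (2.1) becomes

$$f(x)=\tilde b+\tilde Jx+\tilde Yw,\qquad 0\le w\perp u:=\tilde c+\tilde Zx+\tilde Lw\ge0.\tag{2.2}$$

Setting $f(x)=0$ gives the MLCP of [1]. If $f:\mathbb R^n\to\mathbb R^n$ and $\tilde J$ is nonsingular, eliminating $x$ gives an LCP with matrix

$$\check S=\tilde L-\tilde Z\tilde J^{-1}\tilde Y.$$

**Definition 2.1.** A *P-form* is an abs-normal form of a map $\mathbb R^n\to\mathbb R^n$ for which $\tilde J$ is nonsingular and $\check S$ is a P-matrix. A *complementarity model* of size $s$ is any representation (2.2) of such a map in which $\tilde L$ is an $s\times s$ P-matrix.

Every abs-normal form of such a map gives a complementarity model, since its $\tilde L$ is unit lower triangular. General models also allow cyclic dependence among the switching variables.

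### 2.3 Secant matrices

Fix a complementarity model. For $d\in[0,1]^s$, write $D=\operatorname{diag}(d)$ and define

$$\delta(d)=\det(I-D+D\tilde L),\qquad G(d)=\tilde J-\tilde Y(I-D+D\tilde L)^{-1}D\tilde Z.$$

For $\alpha\subseteq\{1,\dots,s\}$, put $\lambda_\alpha(d)=\prod_{i\in\alpha}d_i\prod_{i\notin\alpha}(1-d_i)$. The empty principal minor equals $1$.

**Lemma 2.2** (compare [3, Lemma 6.1]).

(a) We have $\delta(d)>0$, and $\delta(d)G(d)$ is affine in each $d_i$. If $\tilde J$ is nonsingular, then

$$\delta(d)\det G(d)=\det\tilde J\,\sum_\alpha\lambda_\alpha(d)\det\check S_{\alpha\alpha}.\tag{2.3}$$

(b) If $\Delta u=\tilde Z\Delta x+\tilde L\Delta w$ and

$$(I-D)\Delta w+D\Delta u=0,\tag{2.4}$$

then $\tilde J\Delta x+\tilde Y\Delta w=G(d)\Delta x$.

(c) For an abs-normal form, $\delta\equiv1$ and

$$G(d)=J+Y\Sigma(I-L\Sigma)^{-1}Z,\qquad \Sigma=I-2D.\tag{2.5}$$

In this case $G$ is jointly affine in the coordinates belonging to any one layer.

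*Proof.* Expansion by rows gives $\det(I-D+DM)=\sum_\alpha\lambda_\alpha(d)\det M_{\alpha\alpha}$ for every $M$. Hence $\delta>0$. Consider the matrix

$$\begin{bmatrix}\tilde J&\tilde Y\\ D\tilde Z&I-D+D\tilde L\end{bmatrix}.$$

Its two Schur complements give (2.3). Each entry of $\delta G$ is one of its minors, and $d_i$ occurs in only one row. This proves (a). For (b), substitute for $\Delta u$ in (2.4) and solve for $\Delta w$.

For (c), the matrix $I-D+D\tilde L$ is unit lower triangular. Given $\Delta x$, take $\Delta w,\Delta u$ as in (b), and let $\Delta z=\Delta u-\Delta w$. Then (2.4) says that $\Delta u+\Delta w=\Sigma\Delta z$. The definitions in Section 2.2 give

$$\Delta z=Z\Delta x+L\Sigma\Delta z,\qquad G(d)\Delta x=J\Delta x+Y\Sigma\Delta z,$$

and (2.5) follows. Each monomial of $\sum_{m\ge0}\Sigma(L\Sigma)^m$ follows a chain, and a chain meets each layer at most once. ∎

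For $d\in\{0,1\}^s$, we call $G(d)$ a *vertex matrix*. By (2.5), it is the Jacobian obtained by replacing each $|z_i|$ with $(1-2d_i)z_i$. The next result is the classical characterization of P-matrices [5], restated for abs-normal forms.

**Proposition 2.3.** For an abs-normal form of a map $\mathbb R^n\to\mathbb R^n$, the following are equivalent:

1. It is a P-form.
2. The determinants of its vertex matrices have a common nonzero sign.
3. $G(d)$ is nonsingular throughout $[0,1]^s$.
4. The function defined by (2.1) is injective for every choice of $c$.

*Proof.* Since $G(0)=\tilde J$, equation (2.3) shows that (1) and (2) are equivalent and imply (3). Continuity shows that (3) implies (2).

The switching vectors at any two points $x,x'$ satisfy $|z'|-|z|=\Sigma(z'-z)$ for some diagonal $\Sigma$ with entries in $[-1,1]$. Thus $f(x')-f(x)=G(d)(x'-x)$, and (3) implies (4).

Conversely, suppose that $G(d)\xi=0$ with $\xi\ne0$, and let $\zeta=(I-L\Sigma)^{-1}Z\xi$. The function $t\mapsto|t+\zeta_i|-|t|$ has range $[-|\zeta_i|,|\zeta_i|]$. Hence some $z$ satisfies $|z+\zeta|-|z|=\Sigma\zeta$. For $c=z-L|z|$, the switching vectors at $0$ and $\xi$ are $z$ and $z+\zeta$, so $f(\xi)=f(0)$. ∎

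Any test that guarantees a unique root from $Z,L,J,Y$ alone implies (4). Lower bounds for P-forms therefore apply to all such tests.

## 3 New lower bounds for unique solvability

### 3.1 A family of twist maps

Our examples slide points around the diamonds $\|y\|_1=\rho$ in the plane. Define

$$\Lambda(\theta)=1-4\operatorname{dist}(\theta,\mathbb Z),\qquad \gamma(\theta)=\bigl(\Lambda(\theta),\Lambda(\theta-\tfrac14)\bigr).$$

The curve $\gamma$ traverses the unit diamond once per unit of $\theta$. To add angles, we imitate complex multiplication:

$$\alpha\star\beta=\tfrac12\bigl(|\beta+\alpha|-|\beta-\alpha|\bigr),\qquad y\odot y'=(y_1\star y_1'-y_2\star y_2',\; y_1\star y_2'+y_2\star y_1').$$

**Definition 3.1.** Let $k=2^j$ with an integer $j\ge0$. For $(y,t)\in\mathbb R^2\times\mathbb R$, compute

$$\rho=|y_1|+|y_2|,\qquad h=\tfrac12\rho-|\rho-t|+\tfrac12|\rho-2t|,$$
$$p_0=\rho-h,\qquad q_0=\rho-h-\tfrac{3}{4k}\rho,$$
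$$p_{i+1}=2|p_i|-\rho,\qquad q_{i+1}=2|q_i|-\rho\qquad(0\le i\le j+1),$$
$$\Phi_k(y,t)=y\odot(p_{j+2},q_{j+2}).$$

Set $f_k(y)=\Phi_k(y,1)$ and $F_k(y,t)=(\Phi_k(y,t),t)$.

This program is an abs-normal form of size $2+2+2(j+2)+8=2j+16$. Replacing every $|z_i|$ by $z_i$ turns $\Phi_k$ into $(y_1-y_2,\,y_1+y_2)$. Hence $\tilde J$ is nonsingular for both maps, and the LCP of [1] is defined.

**Lemma 3.2.** For $\rho>0$,

$$\Phi_k(\rho\gamma(\theta),t)=\rho\,\gamma(\theta+kh/\rho).\tag{3.1}$$

Both $f_k$ and $F_k$ are bijections, and $F_k$ is positively homogeneous. The map $f_k$ is odd and is the identity for $\|y\|_1\le1$ and for $\|y\|_1\ge2$. Moreover,

$$f_k(\rho,0)=\rho\,\gamma\bigl(k(2-\rho)/\rho\bigr)\qquad(1\le\rho\le2).\tag{3.2}$$

*Proof.* For $t>0$, the value of $h$ is $\rho$ on $[0,t]$, is $2t-\rho$ on $[t,2t]$, and is $0$ thereafter. For $t\le0$, it is $0$. Thus $\theta_0=h/(4\rho)$ lies in $[0,\frac14]$, and

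$$p_0=\rho\Lambda(\theta_0),\qquad q_0=\rho\Lambda\bigl(\theta_0+\tfrac{3}{16k}\bigr).$$

The identity $\Lambda(2\theta)=2|\Lambda(\theta)|-1$ now gives $(p_{j+2},q_{j+2})=\rho\gamma(kh/\rho)$.

By homogeneity, (3.1) will follow from $\gamma(\theta)\odot\gamma(\theta')=\gamma(\theta+\theta')$. The operation $\star$ is symmetric and odd in each argument, so a quarter turn of either factor turns the product by a quarter. It therefore suffices to treat the first quadrant, where $\star$ is the minimum. For $\alpha,\beta\in[0,1]$,

$$(1-\alpha,\alpha)\odot(1-\beta,\beta)=\bigl(1-\alpha-\beta,\;1-|\alpha+\beta-1|\bigr)=\gamma\bigl(\tfrac{\alpha+\beta}{4}\bigr),$$

as required. The remaining claims follow from (3.1) and $\Phi_k(0,t)=0$. ∎

For instance, take $k=t=1$ and $y=(\frac43,0)$. The pairs $(p_i,q_i)$ are $(\frac23,-\frac13)$, $(0,-\frac23)$ and $(-\frac43,0)$. So $f_1(y)=-y$, which is the half turn predicted by (3.2).

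### 3.2 Models with a $P_0$-matrix

The curve (3.2) winds $k$ times around the origin. We show that each layer of a P-form accounts for at most half a turn.

**Theorem 3.3.** Let $n\ge2$. Suppose that $g:\mathbb R^n\to\mathbb R^n$ has a complementarity model of size $s$ in which $\tilde J$ is nonsingular and $\check S$ is a $P_0$-matrix. Suppose also that

$$\|g(y,v)-(f_k(y),v)\|\le\tfrac12\qquad\text{whenever }\|y\|_1\le2,\ v\in\mathbb R^{n-2}.\tag{3.3}$$

Then $s\ge2k$. If the model comes from an abs-normal form, then that form has depth $\nu\ge2k$.

*Proof.* Let $B=\{y\in\mathbb R^2:\|y\|_1\le2\}$.

*Step 1: removing the extra coordinates.* If $n=2$, put $\Omega=[0,1]^s$, $A=G$ and $\bar g=g$, and go to Step 2.

Otherwise, choose a finite hyperplane arrangement on whose cells $(w,u)$ is affine. Choose $v_0$ so that $(0,v_0)$ is transversal to every hyperplane whose equation involves $v$. Let $V$ consist of those $v$ for which $B\times\{v\}$ lies strictly on the side of each such hyperplane into which $(0,v_0)$ points. The set $V$ is open and convex, and it contains arbitrarily large balls.

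Only hyperplanes independent of $v$ meet $B\times V$. By continuity, derivatives in $v$ agree across them. Hence, on $B\times V$,

$$w=w^0(y)+Wv,\qquad u=u^0(y)+Uv,\qquad g=g^0(y)+Ev,$$

with constant matrices $W,U,E$. Since $V$ contains arbitrarily large balls, (3.3) forces $Ev=(0,v)$.

If row $i$ of $W$ is nonzero, then $w_i(y,\cdot)$ is a nonconstant, nonnegative affine function on the open set $V$. It is therefore positive, so $u_i\equiv0$ on $B\times V$. In this case, fix $d_i=1$. Symmetrically, if row $i$ of $U$ is nonzero, then $w_i\equiv0$, and we fix $d_i=0$. Let $\Omega$ be the resulting face of $[0,1]^s$.

For $d\in\Omega$, we have $(I-D)W+DU=0$. Lemma 2.2(b) gives

$$G(d)=\begin{bmatrix}A(d)&0\\ *&I\end{bmatrix},\qquad A(d)\in\mathbb R^{2\times2}.$$

Fix $v\in V$, and let $\bar g(y)$ be the first two components of $g(y,v)$.

*Step 2: secants.* For $y,y'\in B$, let $\Delta w,\Delta u$ be the differences of the corresponding solutions. Let $\Gamma(y,y')$ be the compact convex set of $d\in\Omega$ satisfying (2.4). The fixed coordinates satisfy (2.4) automatically, and complementarity gives $\Delta w_i\Delta u_i\le0$ for the others. So $\Gamma(y,y')$ is nonempty, and

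$$\bar g(y)-\bar g(y')=A(d)(y-y')\qquad(d\in\Gamma(y,y')).\tag{3.4}$$

We claim that $A$ is nonsingular on the relative interior $\Omega^\circ$ of $\Omega$. The map $f_k$ is the identity on the disk $\|y\|\le0.7$. For $\|a\|\le0.2$, the map $y\mapsto a+y-\bar g(y)$ sends this disk into itself. By Brouwer's theorem, $a\in\bar g(B)$.

Thus $\bar g(B)$ has interior, so $\bar g$ is affine and nonsingular on some disk on which $w,u$ are also affine. On that disk, each $i$ satisfies $w_i\equiv0$ or $u_i\equiv0$. By (3.4), $A$ is nonsingular at a vertex of $\Omega$. The corresponding principal minor in (2.3) is positive, and its weight $\lambda_\alpha$ is positive on $\Omega^\circ$. All other terms of the sum are nonnegative, which proves the claim.

*Step 3: an upper bound on winding.* Let $a(d)$ be the first column of $A(d)$, and let $\Omega^*=\{d\in\Omega:a(d)\neq0\}$. This set contains $\Omega^\circ$, so it is star-shaped about the center of $\Omega$. Hence $a$ has a continuous polar angle $\vartheta:\Omega^*\to\mathbb R$.

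Put $r=\nu$ for an abs-normal form, and $r=s$ otherwise. Any two points of $\Omega^\circ$ are joined within $\Omega^\circ$ by at most $r$ segments, each of which changes only one layer or one coordinate, respectively. By Lemma 2.2, the nonzero vector $\delta(d)a(d)$ moves affinely along each segment, so its angle changes by less than $\pi$. By continuity,

$$|\vartheta(d)-\vartheta(d')|\le r\pi\qquad(d,d'\in\Omega^*).\tag{3.5}$$

*Step 4: a lower bound on winding.* For $1\le\rho\le2$, let

$$\zeta(\rho)=\frac{\bar g(\rho,0)-\bar g(-\rho,0)}{2\rho}.$$

By Lemma 3.2 and (3.3), this vector is within $1/2$ of $\gamma(k(2-\rho)/\rho)$. Since $\|\gamma\|\ge1/\sqrt2$, it is nonzero, and the two vectors make an angle of at most $\pi/4$. Every continuous polar angle of $\zeta$ therefore changes by at least $2\pi k-\pi/2$ in absolute value between $\rho=1$ and $\rho=2$.

On the connected set $\Gamma_\rho=\Gamma((\rho,0),(-\rho,0))$, equation (3.4) gives $a(d)=\zeta(\rho)$. Thus $\Gamma_\rho\subseteq\Omega^*$, and $\vartheta$ is constant on $\Gamma_\rho$. This constant is continuous in $\rho$: if $\rho_m\to\rho$ and $d^m\in\Gamma_{\rho_m}$, then every limit point of $(d^m)$ lies in $\Gamma_\rho$. It is therefore a continuous polar angle of $\zeta$.

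Now (3.5) gives $r\pi\ge2\pi k-\pi/2$. Since $r$ is an integer, $r\ge2k$. ∎

For instance, $j=42$ gives a planar bijection with $100$ switching variables whose P-forms all have more than $8\times10^{12}$ layers. Without the P-matrix requirement, two layers suffice for every planar PA function [13].

Some hypothesis on $\tilde L$ is necessary. The inverse of $f_k$ is its conjugate by a reflection, and so has a form of size $2j+16$. Exchanging the input and output of that form gives a small system (2.2) for $f_k$ in which $\check S$ is unit triangular.

## 4 New lower bounds for strong regularity

A P-form tolerates arbitrary changes of $c$. In computation one may care only about small changes, and only near one root. From dimension three onward, even this requirement can be exponentially expensive.

**Definition 4.1.** An abs-normal form is *stably injective at $0$* if there is a neighborhood of $0$ on which (2.1) defines an injective map for every sufficiently small perturbation of $c$.

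**Theorem 4.2.** Let $n\ge3$. Suppose that an abs-normal form represents $(y,v)\mapsto(F_k(y),v)$ near the origin of $\mathbb R^3\times\mathbb R^{n-3}$, and is stably injective at $0$. Then its depth satisfies $\nu>k/32$.

*Proof. Step 1: localization.* Choose a small $v^*$ such that each PA function $z_i(0,\cdot)$ either is nonzero at $v^*$ or vanishes identically near $v^*$. Call indices of the second kind *active*. For $n=3$, these are simply the indices with $z_i(0)=0$.

The other switching variables keep their signs near $(0,v^*)$ under small changes of $c$. Replace their absolute values by the appropriate $\pm z_i$, and eliminate them. This does not increase the depth.

At $(0,v)$, for all $v$ near $v^*$, the active variables vanish and the output is $(0,v)$. So the reduced form has zero constant vectors, and its switching equations do not involve $v$. If the active entries of $c$ are perturbed by a vector $a$, the reduced form computes

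$$\bigl(H^a(y),\;v+\psi^a(y)\bigr),\qquad H^a(y)=Jy+Y|z|,\qquad z=a+Zy+L|z|.$$

Here $J,Y,Z,L$ now denote the reduced matrices. Both $H^a(y)$ and $\psi^a(y)$ are positively homogeneous in $(a,y)$.

Suppose that $H^a(y)=H^a(y')$ with $y\neq y'$. By scaling, we may take $a,y,y'$ arbitrarily small. The distinct points $(y,v^*-\psi^a(y))$ and $(y',v^*-\psi^a(y'))$ then have the same image, contradicting stable injectivity. Hence every $H^a$ is injective. By homogeneity, $H^0=F_k$ everywhere. Proposition 2.3 shows that we have a P-form of $F_k$ with zero constant vectors. We may assume that it has $\nu$ layers by allowing empty ones.

*Step 2: a polygonal path of injections.* For $\ell=1,\dots,\nu$ and $\tau\in[\ell-1,\ell]$, let $T_\tau$ be the diagonal matrix with entry $1$ on layers before $\ell$, entry $\tau-\ell+1$ on layer $\ell$, and entry $0$ on later layers. Define

$$H_\tau(y)=Jy+YT_\tau|z(y)|.$$

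This is the function obtained by replacing $(L,Y)$ with $(LT_\tau,YT_\tau)$, because that replacement leaves the switching variables of the first $\ell$ layers unchanged. In (2.5), the replacement only changes $\Sigma$ to $T_\tau\Sigma$. Hence $H_\tau$ is injective by Proposition 2.3.

Since $H_\tau$ is also positively homogeneous, it sends distinct rays to distinct rays. The path $\tau\mapsto H_\tau$ is affine on each interval $[\ell-1,\ell]$, and it joins a linear map to $F_k$.

*Step 3: winding of a cross-ratio.* Identify rays in $\mathbb R^3$ with points of the Riemann sphere by stereographic projection from $(0,0,-1)$. For $1\le\rho\le2$, consider the images under $H_\tau$ of the rays through

$$(0,0,1),\qquad(0,0,-1),\qquad(1,0,1),\qquad(\rho,0,1).\tag{4.1}$$

Apply the Möbius transformation that takes the first three images to $0,\infty,1$, and let $\chi(\tau,\rho)$ be the resulting position of the fourth. Then $\chi$ is continuous on $[0,\nu]\times[1,2]$, with values in $\mathbb C\setminus\{0\}$. It has a continuous argument $\vartheta$ with $\vartheta(\tau,1)=0$.

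A cross-ratio is real exactly when the four points lie on a circle. The vectors (4.1) lie in a plane through the origin, so their images under the linear map $H_0$ lie on a great circle. Hence $\vartheta(0,2)=0$.

At $\tau=\nu$, the first three vectors are fixed, and $\chi(\nu,\rho)$ is a positive multiple of $f_k(\rho,0)$, viewed as a complex number. By (3.2), $\vartheta(\nu,2)=-2\pi k$. Thus $\vartheta(\cdot,2)$ takes at least $2k+1$ different values in $\pi\mathbb Z$.

*Step 4: the contribution of one layer.* Fix an interval $[\ell-1,\ell]$. Let $P_1(\tau),\dots,P_4(\tau)$ be the images of the vectors (4.1) with $\rho=2$. They are nonzero and affine in $\tau$. Points on a sphere lie on a circle exactly when they are coplanar. So $\vartheta(\tau,2)\in\pi\mathbb Z$ exactly at the zeros of

$$\varphi(\tau)=\det\begin{bmatrix}P_1&P_2&P_3&P_4\\ \|P_1\|&\|P_2\|&\|P_3\|&\|P_4\|\end{bmatrix}=\sum_{i=1}^4m_i(\tau)\|P_i(\tau)\|,$$

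where each $m_i$ is a polynomial of degree at most $3$.

If $\varphi\equiv0$, then $\vartheta(\cdot,2)$ is constant on the interval. Otherwise the zeros of the analytic function $\varphi$ are isolated. Write

$$\prod_{\epsilon\in\{-1,1\}^4}\Bigl(X-\sum_i\epsilon_im_i\|P_i\|\Bigr)=\sum_{r=0}^{16}\kappa_r(\tau)X^r.$$

The product is even in each $m_i\|P_i\|$, so each $\kappa_r$ is a polynomial of degree at most $64$. Let $r_0$ be the least index with $\kappa_{r_0}\not\equiv0$. Substitute $X=\varphi$, which makes the product vanish, and divide by $\varphi^{r_0}$. By continuity, every zero of $\varphi$ is a zero of $\kappa_{r_0}$.

Each interval therefore contributes at most $64$ values in $\pi\mathbb Z$. Hence $64\nu\ge2k+1$. ∎

An MLCP is *strongly regular* at a solution if every sufficiently small perturbation of its constant vectors has exactly one solution in a fixed neighborhood, and this solution depends on the perturbation in a Lipschitz manner [6]. This is a standard hypothesis for the local convergence of Newton-type complementarity methods.

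**Corollary 4.3.** Let $n\ge3$. For every abs-normal form of $F_k\times\mathrm{id}_{\mathbb R^{n-3}}$ with depth at most $k/32$, the MLCP of [1] has a unique solution but is not strongly regular there.

*Proof.* The only root is $0$, and it determines $w$. By Theorem 4.2, there are arbitrarily small perturbations of $c$ under which two distinct, arbitrarily small points have the same image. That image is also small. Subtracting it from $b$ gives a small perturbation of the MLCP with two solutions near the original one. ∎

## 5 Matching upper bounds

Say that a PA function on $\mathbb R^2$ has *complexity at most $N$* if it is affine on each cell of an arrangement of at most $N$ lines. We take $N\ge2$ throughout. Such an arrangement has $O(N^2)$ cells and edges, so a bounded number of compositions and inversions increases complexity only polynomially. All implied constants below are absolute.

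Concatenating two forms adds their sizes and multiplies their vertex matrices. By Proposition 2.3, a composition of P-forms is therefore a P-form. Our building blocks are the *elementary maps* $x\mapsto x+\phi(x)v$, where $v$ is a fixed vector, $\phi$ is PA, and every piece of the map has positive determinant. These maps are bijective, since they are strictly increasing and PA along each line parallel to $v$.

**Lemma 5.1.** Every $\phi:\mathbb R^2\to\mathbb R$ of complexity at most $N$ has an abs-normal form of size $N^{O(1)}$ in which every substitution $|z_i|\mapsto\pm z_i$ yields an affine piece of $\phi$. Consequently, every elementary map of complexity at most $N$ has a P-form of size $N^{O(1)}$.

*Proof.* We use the max–min representation [14, 15]. Let $\ell_i$ be the $O(N^2)$ pieces of $\phi$, and refine the arrangement by the lines $\ell_i=\ell_{i'}$. For each open cell $R$, define

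$$m_R=\min\{\ell_i:\ell_i\ge\phi\text{ on }R\}.$$

Then $m_R=\phi$ on the closure of $R$.

Take $x\in R$ and any other point $x'$. Along the segment from $x$ to $x'$, subtract the chord from $\phi$. The difference vanishes at both ends, so it has a zero adjoining a piece of nonpositive slope. The corresponding $\ell_i$ satisfies $\ell_i(x)\ge\phi(x)$ and $\ell_i(x')\le\phi(x')$. The first inequality holds throughout $R$, so $m_R(x')\le\phi(x')$. Thus $\phi=\max_Rm_R$.

Write each binary maximum or minimum as $\frac12(\alpha+\beta\pm|\alpha-\beta|)$. Either substitution for the absolute value returns $\alpha$ or $\beta$. This proves the first claim, and Proposition 2.3 gives the second. ∎

We also need the following established result. In a *unidirectional morph*, all vertices of a drawing move at constant, possibly different, speeds along parallel lines.

**Proposition 5.2** (from [8, Theorem 1]). Two straight-line planar drawings of a connected graph with $M$ vertices, having the same oriented faces and the same outer face, are joined by $O(M)$ unidirectional morphs that preserve planarity.

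**Theorem 5.3.** Every PA bijection $f$ of $\mathbb R^2$ with complexity at most $N$ has a P-form of size $N^{O(1)}$.

*Proof.* After composing with a reflection if necessary, all pieces of $f$ have positive determinant. The first three steps reduce to a map that is the identity outside a bounded set.

*Step 1: the horizon map.* Let $f^\infty(x)=\lim_{\lambda\to\infty}f(\lambda x)/\lambda$. It is obtained by setting $b=c=0$ in a form of $f$, so $f-f^\infty$ is bounded. Its inverse is $(f^{-1})^\infty$. It is linear, with positive determinant, on each cone cut out by translating the $N$ lines to the origin.

Add the coordinate half-axes and their preimages to the bounding rays. This gives $M=O(N)$ rays such that consecutive rays, and also their images, make angles of at most $\pi/2$. After composing with a rotation, list the angles of the rays and of their images, measured from the first ray, as

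$$0=\alpha_0<\dots<\alpha_M=2\pi,\qquad 0=\beta_0<\dots<\beta_M=2\pi.$$

Assign image vectors to the unit vectors on the rays. Any assignment whose angles increase from $0$ to $2\pi$ with gaps in $(0,\pi)$ defines an orientation-preserving piecewise linear bijection. Changing one image vector amounts to composing with an elementary map of complexity at most $M$.

The list $\mu=\max(\alpha,\beta)$ has gaps in $(0,\pi/2]$. Move from $\alpha$ to $\mu$ in four equal stages, in each of which every angle increases by less than $\pi/2$. Within a stage, update the angles in the order $M-1,\dots,1$. All gaps then remain in $(0,\pi)$. Join $\beta$ to $\mu$ in the same way, and correct the lengths one at a time. Thus $f^\infty$ is a composition of a rotation and $O(N)$ elementary maps, and has a P-form of size $N^{O(1)}$.

*Step 2: the sectors at infinity.* Write $g=(f^\infty)^{-1}\circ f=\mathrm{id}+\eta$. The function $\eta$ is bounded and has complexity $N^{O(1)}$. Define

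$$\bar g(x)=x+\eta(\varepsilon x).$$

Represent the components of $\eta$ by Lemma 5.1. For sufficiently small $\varepsilon\in(0,1)$, the map $\bar g$ is bijective and all its vertex matrices are close to $I$. It therefore has a P-form of size $N^{O(1)}$.

If $x$ is sufficiently far from every line of the arrangement for $\eta$, then the ray $\{\lambda x:\lambda\ge\varepsilon\}$ lies in one cell. A bounded affine function on a ray is constant, so $\eta(x)=\eta(\varepsilon x)$. Hence $g_1=\bar g^{-1}\circ g$ is the identity outside $N^{O(1)}$ open strips. We may take these strips to be pairwise nonparallel and centered on lines through the origin. Also, $g_1-\mathrm{id}$ is bounded.

*Step 3: the ends of the strips.* Near one end of a strip, use orthonormal coordinates $(\xi,t)$ in which that end is

$$S=\{\xi\ge R,\ |t|\le R_0\}.$$

Take $R$ so large that $S$ misses the closures of the other strips, and meets only those lines of the arrangement for $g_1$ that are parallel to it. Boundedness then gives

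$$g_1(\xi,t)=(\xi+p(t),\;t+q(t))\qquad\text{on }S.$$

Here $p,q$ vanish at $\pm R_0$, and $1+q'>0$ on each piece. Extend $p,q$ by zero.

Let $[a]_\xi$ be the nearest point to $a$ in $[-\lambda,\lambda]$, where $\lambda=\frac12\max(\xi-R,0)$. The maps

$$(\xi,t)\mapsto(\xi+[p(t)]_\xi,\;t),\qquad(\xi,t)\mapsto(\xi,\;t+[q(t)]_\xi)$$

are elementary. Indeed, the pieces of the first have determinant $\frac12$, $1$ or $\frac32$, and those of the second have determinant $1$ or $1+q'$. Both maps are the identity outside $S$. Applying the first and then the second reproduces $g_1$ on $S$ for large $\xi$.

Let $E$ be the composition of these pairs over all ends. It has a P-form of size $N^{O(1)}$. Since the ends are disjoint, $E$ also has complexity $N^{O(1)}$. Hence $g_2=E^{-1}\circ g_1$ has complexity $N^{O(1)}$ and is the identity outside a bounded set.

*Step 4: the bounded part.* Enclose that set in a square, and the square in the interior of a triangle. Triangulate the triangle with $N^{O(1)}$ vertices, respecting the square and the parts of the lines for $g_2$ inside it, and without subdividing the outer edges. Then $g_2$ is affine on every face. It takes this drawing to another with the same oriented faces and the same outer face.

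Apply Proposition 5.2 to these two drawings. For each morph, take the map from its initial drawing to its final drawing that is affine on each bounded face. On the outer face, use the affine map determined by the three outer vertices. All displacements are parallel, and no triangle degenerates during the morph. So this map is elementary, of complexity $N^{O(1)}$. The composition of these $N^{O(1)}$ maps is $g_2$.

Finally, $f=f^\infty\circ\bar g\circ E\circ g_2$, and each factor has a P-form of size $N^{O(1)}$. ∎

**Corollary 5.4.** Let $\Pi(s)$ be the least number such that every planar bijection with a form of size at most $s$ has a P-form of size at most $\Pi(s)$. There is an absolute constant $C$ with

$$2^{\lfloor s/2\rfloor-7}\le\Pi(s)\le2^{Cs}\qquad(s\ge16).$$

*Proof.* For the lower bound, apply Theorem 3.3 with $j=\lfloor s/2\rfloor-8$. For the upper bound, each $z_i$ selects from $2^{i-1}$ affine functions, according to the signs of the earlier variables. The zero sets of the nonconstant ones form an arrangement of fewer than $2^s$ lines. The function is affine on the cells of this arrangement, so Theorem 5.3 applies. ∎

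**Corollary 5.5.** The maps $f_k\times\mathrm{id}$ and $F_k\times\mathrm{id}$ have P-forms of size $O(k)$. Hence Theorems 3.3 and 4.2 are sharp up to absolute constant factors.

*Proof.* By (3.1), $f_k$ is the $k$-fold composition of $f_1$. Concatenate $k$ copies of a P-form of $f_1$, which exists by Theorem 5.3.

In the resulting form, multiply $b$ and $c$ by $(t+|t|)/2$, and append $t$ as an output. This represents $F_k$ for $t>0$ by homogeneity, and for $t=0$ by continuity. It also does so for $t<0$, since there $\Phi_k(y,t)=\Phi_k(y,0)$. The new vertex matrices are block triangular and have the same determinants as before. Appending identity coordinates changes none of these determinants. ∎

## 6 Conclusion

The P-matrix hypothesis of [1] is the weakest condition on the four matrices of an abs-normal form that guarantees a unique root. Even so, a bijection may need an exponentially larger form to satisfy it, in every dimension $n\ge2$. For $n\ge3$, the same is true of strong regularity at a single root. In the plane, the worst-case size is $2^{\Theta(s)}$.

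We have not determined the constant in that exponent, and our general upper bound is confined to the plane. The examples also have Lipschitz constants of order $k$. Future work may ask whether polynomial-size P-forms always exist in one dimension, or for well-conditioned planar bijections with short rational coefficients.
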